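\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\row}{\mathrm{row}}

\begin{document}

\title{Adversarially Robust Generalization Requires Overparameterization:\\ A Sharp Width Threshold for ReLU and Message Passing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In standard learning, a network with small weights generalizes from few samples whatever its width. Much recent work seeks the same guarantee under adversarial attacks, in particular for message passing graph neural networks (MPGNNs). We show that under $\ell_\infty$ attacks only heavily overparameterized learners can have it, and we locate the threshold. Fix $\eta>0$. Suppose that $d$-dimensional data are classified with unit robust margin, at a constant attack radius, by a three-layer ReLU network or MPGNN with path norm $\polylog(d)$ and $s$ nonzero weights, where $d^{\eta}\le s\le d^{1-\eta}$. Then $\polylog(d)$ samples suffice to learn a robust network with $d\polylog(d)$ neurons. In contrast, every learner restricted to $d^{1-\eta}$ neurons stays at chance level, in the worst case, until it has $s^{1-\eta}$ samples, which is nearly what parameter counting gives. The lower bound holds for every algorithm, depth and activation. It also holds for every PAC-Bayesian posterior whose KL divergence is at most $d^{1-\eta}$. Both exponents are optimal. For Euclidean feature attacks and for edge-flip attacks on graphs, we prove a polynomial separation of the same kind. The proofs treat the attacker as a prover and build a low-norm network that checks its proofs locally.
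\end{abstract}

\section{Introduction}

Graph neural networks classify relational data by repeatedly aggregating features along edges~\cite{Kipf,Gilmer}. Like other neural networks, they can be misled by small changes to their input, which may affect the node features or the edges~\cite{Nettack}. Adversarial training removes such errors on the training set, but robustness often fails to carry over to new data~\cite{Schmidt}. It has also been observed to require networks far larger than those needed for clean accuracy~\cite{Madry}.

In the standard setting, the role of width is well understood. Margin bounds depend on norms of the weights and not on the number of neurons~\cite{Bartlett98,NTS15,GRS}. If a small network of small norm fits the distribution, then any such network that fits a small sample with a margin will do. Considerable effort has gone into obtaining a robust counterpart, through Rademacher complexity~\cite{Yin,Xiao} and through PAC-Bayesian analysis. For MPGNNs, Sun and Lin~\cite{SunLin} extend the bounds of~\cite{NBS,Liao} to feature and topology attacks. Their complexity term grows linearly with the largest layer dimension. Liang, Yi, Wen and Jin~\cite{Liang} propose anisotropic posteriors in order to replace this factor by the number of classes. The question behind these works is whether norms alone determine the number of samples needed for robust learning.

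Two other lines of work bear on this question. The first concerns abstract hypothesis classes. Montasser, Hanneke and Srebro~\cite{MHS} construct a class of VC dimension one that no proper rule learns robustly. Montasser~\cite{Montasser26} and Hanneke and Shaeiri~\cite{HS26} show that bagging learns every VC class robustly with a number of samples linear in its dimension. The hard class of~\cite{MHS} is built for the purpose, and the lower bound does not apply once the learner may leave that class. The second line shows that robustness can require large models~\cite{BubeckSellke,Li22,Garg22}. There the reason is that no small robust model exists, or that finding one is computationally hard. These results do not say whether extra width saves samples when the labels are noiseless and a small robust network exists.

We show that it does, by an exponential amount. Let $m^*(h)$ be the number of samples needed to learn robustly with at most $h$ neurons, under an $\ell_\infty$ attack, when some three-layer network with $s$ nonzero weights and path norm $\polylog(d)$ has unit robust margin. For each fixed $\eta>0$ and $s\ge d^\eta$,
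\begin{equation}
\label{eq:summary}
\begin{aligned}
s^{1-\eta}\le m^*(h)&\le s\polylog(d) &&\text{if } s\le h\le d^{1-\eta},\\
m^*(h)&\le\polylog(d) &&\text{if } h\ge d\polylog(d).
\end{aligned}
\end{equation}
Without the attack, $s$ neurons and $\polylog(d)$ samples suffice. Our contributions are the following.
\begin{itemize}
\item \textbf{A sharp width threshold.}
Our main result is the lower bound in~\eqref{eq:summary} (Theorem~\ref{thm:main}). It applies to any model that reads the features through at most $d^{1-\eta}$ linear functionals, whatever it computes afterwards. It holds for graphs of every fixed order, and hence for ordinary feedforward networks.
\item \textbf{A barrier for PAC-Bayesian analysis.}
The same bound holds for every posterior with KL divergence at most $d^{1-\eta}$ from a fixed prior. For Euclidean feature attacks, and for attacks that flip one edge per node, we obtain a polynomial version (Theorem~\ref{thm:graph}).
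\item \textbf{The matching guarantee for wide MPGNNs.}
Adapting the bagging argument of~\cite{Montasser26,HS26}, we show that a single wide MPGNN attains the standard norm-based rate under arbitrary feature and topology attacks (Theorem~\ref{thm:upper}). The rate involves neither the width nor the number of classes.
\end{itemize}

Section~\ref{sec:prelim} fixes the model and the attacks. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} discusses what remains open. The Appendix contains all proofs.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} We write $[k]=\{1,\dots,k\}$ and $\phi(x)=\max\{x,0\}$. The \emph{feature norm} $\|\cdot\|$ on $\mathbb R^d$ is either the Euclidean norm or the maximum norm, and $\|\cdot\|_*$ is its dual. For a matrix, $\|\bm X\|_{\row}$ is the largest feature norm of a row, and $|\bm W|$ is the entrywise absolute value. For a depth $l$, we set $l_d=l$ in the Euclidean case and $l_d=l+\ln d$ in the other case. KL divergence $D_{\mathrm{KL}}$ and mutual information $I(\cdot\,;\cdot)$ are in nats. The symbols $\xi_i$ denote independent uniform signs. We make the usual measurability assumptions.

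\subsection{Graph Neural Networks}

A sample is $z=(G,y)$ with $y\in[K]$ and $G=(\bm X,\bm A_G)$. Here $\bm A_G$ is the adjacency matrix of a simple undirected graph on $n$ nodes, and $\bm X\in\mathbb R^{n\times d}$ satisfies $\|\bm X\|_{\row}\le B$. The training set $S$ consists of $m$ independent samples from a distribution $\D$.

\textbf{MPGNNs.} We use the architecture of~\cite{SunLin,Liang} with one ReLU per layer:
\begin{equation}
\label{eq:model}
\bm H_0=\bm 0,\qquad
\bm H_j=\phi\bigl(\bm X\bm U_j+\bm P_G\bm H_{j-1}\bm W_j\bigr),\ j\in[l-1],\qquad
f_{\bm w}(G)=\frac1n\bm 1^T\bm H_{l-1}\bm W_l .
\end{equation}
The propagation operator is $\bm P_G=\bm D_G^{-1/2}(\bm I+\bm A_G)\bm D_G^{-1/2}$, where $\bm D_G$ is the degree matrix of $\bm I+\bm A_G$. It has nonnegative entries and $\|\bm P_G\|_2\le1$. A \emph{neuron} is a column of some $\bm H_j$. For $n=1$, the model is a feedforward ReLU network.

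\textbf{Path norm.} Following~\cite{NTS15}, we give neuron $i$ of layer $j$ the path norm $\nu_{j,i}$, and the network the path norm $\mathsf N(\bm w)$, where $\bm\nu_0=\bm 0$ and
\[
\nu_{j,i}=\|(\bm U_j)_{:,i}\|_*+\bigl(|\bm W_j|^T\bm\nu_{j-1}\bigr)_i,
\qquad
\mathsf N(\bm w)=\bigl\||\bm W_l|^T\bm\nu_{l-1}\bigr\|_2 .
\]
In the Euclidean case, $\mathsf N(\bm w)\le\sum_{j<l}\|\bm U_j\|_F\prod_{k>j}\|\bm W_k\|_F$. Let $\mathcal H_N$ be the set of $l$-layer MPGNNs of any width with $\mathsf N(\bm w)\le N$. It is convex, since networks can be placed side by side and their readouts averaged.

\subsection{Attacks and Robust Losses}

\textbf{Attacks.} An attack assigns to each $G$ a set $\A(G)\ni G$ of graphs $G'=(\bm X',\bm A_{G'})$ on the same nodes with $\|\bm X'-\bm X\|_{\row}\le\epsilon$. The upper bound holds for every such attack. The lower bounds concern three specific ones.
\begin{itemize}
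\item $\A_\infty$ may change every entry of $\bm X$ by at most $\epsilon$. Our results hold both when the edges are fixed and when they may be changed arbitrarily.
\item $\A_2$ may move every row of $\bm X$ by at most $\epsilon$ in Euclidean norm. The edges are fixed.
\item $\A_{\mathrm{top}}$ may insert or delete at most one edge at every node. The features are fixed, so $\epsilon=0$.
\end{itemize}

\textbf{Margin loss.} For any map $f$ from graphs to $\mathbb R^K$, the robust margin and the robust error are
\[
RM(f(G),y)=\inf_{G'\in\A(G)}\ \min_{b\ne y}\bigl(f(G')_y-f(G')_b\bigr),
\qquad
R_{\D,0}(f)=\mathbb P_{(G,y)\sim\D}\{RM(f(G),y)\le0\}.
\]
We also use the hinge loss $\ell_\gamma(f,z)=\phi(2-2RM(f(G),y)/\gamma)$ and its mean $\mathcal L_{\D,\gamma}(f)$. This loss is convex in $f$. It vanishes when $RM\ge\gamma$ and is at least one when $RM\le\gamma/2$. An \emph{$(s,N)$-teacher} for $\D$ is an MPGNN with at most $s$ nonzero weights, path norm at most $N$, and robust margin at least one almost surely.

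\subsection{Learners and Their Size}

A learner maps $S$ to a distribution $Q_S$ over arbitrary maps $f$. Its error is $\err_{\D}=\E_S\E_{f\sim Q_S}R_{\D,0}(f)$. We measure its size in two ways.

\textbf{Input rank.} The learner has input rank at most $h$ if each of its outputs is a function of $(\bm X\bm\Pi,\bm A_G)$ for some $\bm\Pi\in\mathbb R^{d\times h}$. The matrix $\bm\Pi$ may depend on the output. This covers all networks with at most $h$ neurons, for any depth, biases, activations and real weights.

\textbf{Information cost.} The learner has information cost at most $h$ on a family $\mathfrak D$ if some prior $P$ satisfies $\E_SD_{\mathrm{KL}}(Q_S\|P)\le h$ for all $\D\in\mathfrak D$. This covers all learners whose output can be written with $h$ bits.

\section{Robust Generalization Bounds}
\label{sec:main}

We first show that wide networks attain the standard rate, and then that smaller models cannot. Each part begins with the lemmas it needs.

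\subsection{Upper Bound for Wide Networks}

Throughout this part, $\Lambda=1+lN(B+\epsilon)/\gamma$.

\begin{lemma}[Standard complexity of MPGNNs]
\label{lem:rad}
On graphs with $\|\bm X\|_{\row}\le B+\epsilon$, every output of every $f\in\mathcal H_N$ is bounded by $lN(B+\epsilon)$ and is $lN$-Lipschitz in $\bm X$ with respect to $\|\cdot\|_{\row}$. For any such graphs $G_1,\dots,G_t$ and any $a_1,\dots,a_t\in[K]$,
\[
\E\sup_{f\in\mathcal H_N}\Bigl|\sum_{i=1}^t\xi_if(G_i)_{a_i}\Bigr|=\mathcal O\bigl(lN(B+\epsilon)\sqrt{t\,l_d}\bigr).
\]
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{app:rad}.
\end{proof}

For a finite sequence $V$ of samples, let $f_V\in\mathcal H_N$ minimize $\sum_{z\in V}\ell_\gamma(f,z)$ up to an additive error of one, chosen without regard to the order of $V$. Let $\bar f_V$ be the average of $f_{V'}$ over all $2^{|V|}$ subsequences $V'$ of $V$.

\begin{lemma}[Leave-one-out bound]
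\label{lem:loo}
For every $V=(z_1,\dots,z_t)$ and every $f^*\in\mathcal H_N$,
\[
\frac1t\sum_{i=1}^t\bigl[\ell_\gamma(\bar f_{V\setminus z_i},z_i)-\ell_\gamma(f^*,z_i)\bigr]\le\mathcal O\bigl(\Lambda\sqrt{l_d/t}\bigr).
\]
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{app:loo}.
\end{proof}

\begin{theorem}[Width-free robust learning]
\label{thm:upper}
For every attack and all $N,\gamma>0$, there is a learner with the following property. For every $\D$, with probability at least $1-\delta$, its output $\hat f$ satisfies
\begin{equation}
\label{eq:upper}
R_{\D,0}(\hat f)\le\inf_{f\in\mathcal H_N}\mathcal L_{\D,\gamma}(f)+\mathcal O\left(\Lambda\sqrt{\frac{l_d+\ln(1/\delta)}{m}}\right).
\end{equation}
The output is a single MPGNN in $\mathcal H_N$ with at most $K(nd+n^2+\ln K)(l\Lambda)^{\mathcal O(l)}$ neurons.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:upper}.
\end{proof}

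\begin{remark}
In the Euclidean setting of~\cite{Liang}, the rate in~\eqref{eq:upper} is free of the width and of $n$, $d$ and $K$. It is a guarantee for one learner, whereas~\cite{Liang} states a bound for all weights. The proof there identifies $f_{\bm w+\bm u}-f_{\bm w}$ with its first-order term, and aligns the posterior with Jacobians that vary with the graph. We do not rely on it. Its complexity term is built from spectral norms and is not comparable with the path norm in general. Theorem~\ref{thm:upper} combines known ideas: peeling~\cite{GRS}, bagging analyzed against a fixed attack~\cite{Montasser26,HS26}, and averaging over prefixes of the sample~\cite{AdenAli}.
\hfill$\square$
\end{remark}

\subsection{Lower Bounds for Smaller Models}

In our hard instances, an input contains a table, a query, a claimed answer, and room for a proof. The label says whether the claim is true. A true claim comes with a proof that the attacker cannot erase. A false claim comes with a blank proof, which the attacker may fill in at will. A robust classifier is therefore a sound verifier.

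A \emph{word} is an element of $\{0,1,*\}^{n_0}$, where $*$ is a blank. A \emph{constraint of height $\Omega\ge1$} on $\bm\beta\in\{0,1\}^{n_0}$ is a condition $\langle\bm\omega,\bm\beta\rangle\in\mathcal I$. Here $\bm\omega$ has nonnegative integer entries, $\|\bm\omega\|_1\le\Omega$, and $\mathcal I\subseteq\{0,\dots,\Omega\}$. A \emph{system} is a finite list of constraints, with heights $\Omega_\alpha$ and masses $\mu_\alpha>0$. It \emph{accepts} a word without blanks that satisfies every constraint. It \emph{rejects} a word if every way of filling the blanks violates constraints of total mass at least one.

A layer \emph{displays} a word $\rho$ on a graph if, at every node $v$, prescribed neurons or differences of two neurons take the values $\lambda_v\cdot(1,\bm\beta_v)$. We require that $\lambda_v>0$, that $\bm\beta_v\in[0,1]^{n_0}$, and that $\bm\beta_v$ agrees with $\rho$ outside the blanks. Positions that occur in no constraint may be omitted.

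\begin{lemma}[From constraints to networks]
\label{lem:compile}
Given a system and some initial layers, one can append one hidden layer and a scalar readout $F$ with the following property. Suppose that the last given layer displays $\rho$ on $G$, and put $\bar\lambda=\frac1n\bm 1^T\bm P_G\bm\lambda$. Then $F(G)=\bar\lambda$ if $\rho$ is accepted, and $F(G)\le-\bar\lambda$ if $\rho$ is rejected.

The construction adds $\mathcal O(\sum_\alpha\Omega_\alpha^2)$ nonzero weights, and $F$ has path norm $\mathcal O(\nu_\circ+\sum_\alpha\mu_\alpha\Omega_\alpha^2\nu_\alpha)$. Here $\nu_\circ$ bounds the path norms of the neurons that display $\lambda_v$, and $\nu_\alpha\ge\nu_\circ$ bounds those of the neurons that display the bits of constraint $\alpha$.
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{app:compile}.
\end{proof}

The next lemma is the core of the construction. It verifies any $J$ queries with little more than $J$ constraints, and with only polylogarithmic total mass. Checking each query separately would cost mass $J$, and hence a large norm.

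\begin{lemma}[Locally checkable lookups]
\label{lem:pcp}
For every $\eta\in(0,1)$ there is $C$ such that the following holds for all large $d$ and all $d^\eta\le s\le d$. There are a prime field $\F$, a set $\U$ with $|\U|\ge d^{1-\eta}$, and an integer $J\ge s^{1-\eta}$. There are also fixed-length binary encodings $\mathsf q(u,b)$, $\mathsf t(T)$ and $\mathsf p(Z,u)$, of total length less than $d$, where $u\in\U$, $b\in\F$ and $T,Z\in\F^{\U}$. For all $T^*\in\F^{\U}$ and $u_1,\dots,u_J\in\U$, there is a system with
\[
\sum_\alpha\Omega_\alpha^2\le\frac{s}{\ln d},\qquad\sum_\alpha\mu_\alpha\Omega_\alpha^2\le(\ln d)^C,
\]
such that for every $i\in[J]$ and every $T\in\F^{\U}$, with $Z=T+T^*$,
\begin{enumerate}
\item it accepts $\bigl(\mathsf q(u_i,Z(u_i)),\mathsf t(T),\mathsf p(Z,u_i)\bigr)$;
\item it rejects $\bigl(\mathsf q(u_i,b),\mathsf t(T),*\cdots*\bigr)$ for all $b\ne Z(u_i)$.
\end{enumerate}
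\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{app:pcp}.
\end{proof}

\begin{remark}
The proof is self-contained, but its tools come from probabilistically checkable proofs and coding theory. We pass a low-degree manifold through many queries as in~\cite{ALMSS}, certify values by quotient polynomials as in~\cite{BenSassonSudan}, and use the row-and-column argument of~\cite{RubinfeldSudan}. Working over an extension field is what makes $|\U|$ and $J$ nearly optimal at the same time. This step resembles the multi-point decoding of~\cite{CXY}.
\hfill$\square$
\end{remark}

The last lemma is a standard form of the communication bound for the index function. It says that a verifier with little information about the table fails on a typical query.

\begin{lemma}[Information needed for lookups]
\label{lem:info}
Let $Z$ be uniform on $\F^{\U}$, and let $\pi:\U\times\F\to\{0,1\}$ be a random function on the same probability space. Then
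\[
\E\,\frac1{|\U|}\sum_{u\in\U}\frac{1-\pi(u,Z(u))+\pi(u,Z(u)+1)}2\ \ge\ \frac12-\sqrt{\frac{I(Z;\pi)}{2|\U|}} .
\]
\end{lemma}
\begin{proof}
Deferred to Appendix~\ref{app:info}.
\end{proof}

A small model must thus specialize to the $J$ queries that actually occur, and each sample reveals only one of them. This gives the main result.

\begin{theorem}[Robust learning requires overparameterization]
\label{thm:main}
Fix $\eta\in(0,1)$, $\epsilon\in(0,1/2]$ and $n\ge1$. Consider the attack $\A_\infty$, with the maximum norm as feature norm, $B=1$ and $K=2$. There is $C=C(\eta)$ such that, for all large $d$ and all $d^\eta\le s\le d$, some finite family $\mathfrak D$ of distributions has the following properties.
\begin{enumerate}
\item Every $\D\in\mathfrak D$ has a three-layer $(s,(\ln d)^C)$-teacher.
\item Suppose that a learner uses $m$ samples and has input rank at most $h$, or information cost at most $h$ on $\mathfrak D$. Then
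\begin{equation}
\label{eq:main}
\max_{\D\in\mathfrak D}\err_{\D}\ \ge\ \frac12-\frac{m}{s^{1-\eta}}-\sqrt{\frac{h}{d^{1-\eta}}} .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
PAC-Bayesian bounds on $\E_{f\sim Q}R_{\D,0}(f)$, which underlie~\cite{SunLin,Liang}, are informative only when $D_{\mathrm{KL}}(Q\|P)=\mathcal O(m)$. By~\eqref{eq:main}, no choice of prior and posterior makes such a bound small on all of $\mathfrak D$ when $m=o(s^{1-\eta})$. Conversely, any learner that succeeds with so few samples has information cost $\Omega(d^{1-\eta})$, although a robust network can be written with $\mathcal O(s\ln d)$ bits.
\hfill$\square$
\end{remark}

\begin{corollary}[Sharp width threshold]
\label{cor:threshold}
Fix $\eta\in(0,1/2)$ and keep the setting of Theorem~\ref{thm:main}. Let $d^\eta\le s\le d^{1-\eta}$ and $N=(\ln d)^C$, where $C$ is a sufficiently large constant. Let $m^*(h)$ be the least $m$ for which some learner, returning MPGNNs with at most $h$ neurons, has error at most $1/4$ on every distribution with a three-layer $(s,N)$-teacher. Then~\eqref{eq:summary} holds for all large $d$. Without the attack, $m^*(s)\le\polylog(d)$.
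\end{corollary}
\begin{proof}
Deferred to Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
The obstacle in Corollary~\ref{cor:threshold} is statistical. Networks with $s$ neurons are expressive enough, and $s\polylog(d)$ samples identify a robust one. Enlarging the model to $d^{1-\eta}$ neurons saves almost nothing, and the small norm of the teacher is of almost no use. At $d\polylog(d)$ neurons, the norm takes over.
\hfill$\square$
\end{remark}

On graphs, a proof can also be spread over the nodes or written into the edges. This extends the separation to the Euclidean geometry of~\cite{Liang}, and to attacks on the topology alone.

\begin{theorem}[Euclidean and topology attacks]
\label{thm:graph}
There is an absolute constant $c>0$ with the following property. Use the Euclidean feature norm and $K=2$, and consider either $\A_2$ with $\epsilon=1/20$ or $\A_{\mathrm{top}}$. There is a sequence of finite families $\mathfrak D$, with parameters satisfying $n,d\le s$ and $\mathcal C:=(B+\epsilon)^2N^2\to\infty$, such that:
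\begin{enumerate}
\item every $\D\in\mathfrak D$ has an $(s,N)$-teacher with at most seven layers;
\item every learner with at most $\mathcal C^{1+c}$ samples and information cost at most $s^{1+c}$ has $\max_{\D\in\mathfrak D}\err_{\D}\ge1/2-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:graph}.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:upper}, these families can be learned from $\mathcal O(\mathcal C)$ samples. Theorem~\ref{thm:graph} shows that this rate requires a model whose description is polynomially longer than the teacher's, even when the attacker only flips one edge per node.
\hfill$\square$
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Norms alone control the sample complexity of robust learning for MPGNNs, provided that the learner may use a large enough network. Under $\ell_\infty$ attacks, the size needed is essentially the input dimension. Below it, no algorithm improves substantially on parameter counting. Width can therefore save samples in robust learning even when the data are noiseless and a small robust network exists.

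Some questions remain. Our threshold is sharp only for $\ell_\infty$ attacks. Theorem~\ref{thm:graph} restricts information instead of width, and we have not determined its best exponent. The teacher in Theorem~\ref{thm:main} has two hidden layers, and we do not know whether one hidden layer allows an equally large gap. Finally, the hard distributions are worst-case constructions, and the learner of Theorem~\ref{thm:upper} is not computationally efficient. It would be useful to know how much of the gap appears on natural graphs under gradient-based training.

\appendix

\subsection{Proof of Lemma~\ref{lem:rad}}
\label{app:rad}
\begin{proof}
Put $\bar B=B+\epsilon$. Let $\mathcal G_0=\{0\}$, and let $\mathcal G_j$ be the set of \emph{unit neurons}
\begin{equation}
\label{eq:unit}
g(G)=\phi\Bigl(\bm X\bm u+\bm P_G\sum_ic_ig_i(G)\Bigr)\in\mathbb R^n,
\qquad g_i\in\mathcal G_{j-1},\quad\|\bm u\|_*+\|\bm c\|_1\le1 .
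\end{equation}
By homogeneity, neuron $i$ of layer $j$ is $\nu_{j,i}$ times a member of $\mathcal G_j$. Hence, for $f\in\mathcal H_N$, the output $f(G)_a$ is $N_a$ times a convex combination of functions $\pm\frac1n\bm 1^Tg(G)$ with $g\in\mathcal G_{l-1}$, where $\sum_aN_a^2\le N^2$.

Define $\bm\tau_0(G)=\bm 0$ and $\bm\tau_j(G)=\bm 1+\bm P_G\bm\tau_{j-1}(G)$. By induction, every $g\in\mathcal G_j$ satisfies $|g(G)|\le\bar B\bm\tau_j(G)$ entrywise. Likewise, changing $\bm X$ by $\theta$ in $\|\cdot\|_{\row}$ changes $g(G)$ by at most $\theta\bm\tau_j(G)$. Since $\|\bm P_G\|_2\le1$, we have $\frac1n\bm 1^T\bm\tau_{l-1}(G)\le l$. This proves the first two claims.

For the third, we adapt the exponential peeling of~\cite{GRS}. Fix $\lambda>0$. Taking suprema over graphs $G_i$, nodes $v_i$ and vectors with $\|\bm x_i\|\le\bar B$, define
\[
\Psi_j=\sup\E\exp\Bigl(\lambda\sup_{g\in\mathcal G_j}\Bigl|\sum_{i=1}^t\xi_i\frac{g(G_i)_{v_i}}{\bm\tau_j(G_i)_{v_i}}\Bigr|\Bigr),
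\qquad
\Psi=\sup\E\exp\Bigl(\lambda\Bigl\|\sum_{i=1}^t\xi_i\bm x_i\Bigr\|\Bigr).
\]
The bound $\Psi_j$ remains valid if each ratio is replaced by a fixed combination of such ratios over the nodes of $G_i$, with coefficients of $\ell_1$ norm at most one. Indeed, the expectation is convex and even in each coefficient vector, so it is maximized at a coordinate vector.

Use $\exp|x|\le\exp(x)+\exp(-x)$, move the denominators inside $\phi$, and remove $\phi$ by the contraction inequality~\cite[Eq.~(4.20)]{LT}. The supremum over $(\bm u,\bm c)$ in~\eqref{eq:unit} then becomes the maximum of a linear term and a message term. The linear term contributes at most $\Psi$, because $\bm\tau_j\ge\bm 1$. The message term is absent for $j=1$. For $j\ge2$ it contributes at most $\Psi_{j-1}$, because $\bm P_G\bm\tau_{j-1}\le\bm\tau_j$ makes $(\bm P_Gg)_v/(\bm\tau_j)_v$ a combination of the above kind. Thus $\Psi_1\le2\Psi$ and $\Psi_j\le2\Psi+2\Psi_{j-1}$, so $\Psi_{l-1}\le2^l\Psi$.

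In the Euclidean case, bounded differences give $\Psi\le\exp(\lambda\bar B\sqrt t+\lambda^2\bar B^2t/2)$. For the maximum norm, $\Psi\le2d\exp(\lambda^2\bar B^2t/2)$. The scaled readout $\frac1{nl}\bm 1^Tg(G)$ is again a combination of the above kind. Therefore
\[
\Xi=\sup_{g\in\mathcal G_{l-1}}\Bigl|\sum_i\xi_i\frac{\bm 1^Tg(G_i)}{nl}\Bigr|
\quad\text{satisfies}\quad
\E\exp(\lambda\Xi)\le\exp\bigl(\mathcal O(l_d)+\lambda^2\bar B^2t\bigr)
\]
for all $\lambda>0$. Integrating the resulting tail bound gives $\E\Xi^2=\mathcal O(\bar B^2t\,l_d)$.

Let $\Xi_a$ be the same quantity for the indices with $a_i=a$. By Cauchy--Schwarz and Jensen, the expectation in the lemma is at most $lN(\sum_a\E\Xi_a^2)^{1/2}=\mathcal O(lN\bar B\sqrt{t\,l_d})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loo}}
\label{app:loo}
\begin{proof}
Fix any $G_i'\in\A(G_i)$ and $b_i\ne y_i$, and put
\[
\ell_i(f)=\phi\bigl(2-2(f(G_i')_{y_i}-f(G_i')_{b_i})/\gamma\bigr).
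\]
This function is convex in $f$ and is at most $\ell_\gamma(f,z_i)$. Let $V'$ consist of the $z_i$ with $\xi_i=-1$. Then $\bar f_{V\setminus z_i}=\E[f_{V'}\mid\xi_i=1]$, so Jensen's inequality gives
\[
\sum_i\ell_i(\bar f_{V\setminus z_i})
\le2\,\E\sum_{i:\xi_i=1}\ell_i(f_{V'})
\le2\,\E\sum_{i:\xi_i=-1}\ell_\gamma(f_{V'},z_i)+2\,\E\sup_{f\in\mathcal H_N}\sum_i\xi_i\ell_i(f).
\]
By the choice of $f_{V'}$, the first term is at most $\sum_i\ell_\gamma(f^*,z_i)+2$. The graphs $G_i'$ do not depend on the signs. So contraction and two applications of Lemma~\ref{lem:rad} bound the second term by $\mathcal O(\Lambda\sqrt{t\,l_d})$. Taking the supremum over all choices of $(G_i',b_i)$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
\begin{proof}
\emph{1) Risk.} Let $S_t=(z_1,\dots,z_t)$, and let $f^\circ\in\mathcal H_N$ be the average of $\bar f_{S_{t-1}}$ over $m/2<t\le m$. Fix $f^*\in\mathcal H_N$ whose loss is within $1/m$ of the infimum. Put
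\[
\Upsilon_t=\ell_\gamma(\bar f_{S_{t-1}},z_t)-\ell_\gamma(f^*,z_t),\qquad|\Upsilon_t|\le4\Lambda .
\]
Given $S_{t-1}$, the mean of $\Upsilon_t$ is $\mathcal L_{\D,\gamma}(\bar f_{S_{t-1}})-\mathcal L_{\D,\gamma}(f^*)$.

Now let $\mathcal F_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_m$. These $\sigma$-fields grow as $t$ decreases, and $\Upsilon_t$ is $\mathcal F_{t-1}$-measurable. By exchangeability and Lemma~\ref{lem:loo}, $\E[\Upsilon_t\mid\mathcal F_t]\le\mathcal O(\Lambda\sqrt{l_d/m})$. Apply Azuma's inequality once in each direction of time, as in~\cite{AdenAli}, and use convexity of the loss. This bounds $\mathcal L_{\D,\gamma}(f^\circ)$ by the right side of~\eqref{eq:upper}, with probability at least $1-\delta$.

\emph{2) Size.} It suffices to find a small $\hat f\in\mathcal H_N$ whose outputs are within $\gamma/4$ of those of $f^\circ$ on all attacked graphs. Then $R_{\D,0}(\hat f)\le\mathcal L_{\D,\gamma}(f^\circ)$.

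Let $\kappa=\lceil(16l\Lambda)^2\rceil$. For $g\in\mathcal G_j$ we define a random $\hat g\in\mathcal G_j$ with at most $\kappa^{j-1}$ neurons per layer. If $j=1$, take $\hat g=g$. Otherwise, draw $\kappa$ independent indices with probabilities proportional to $|c_i|$. In~\eqref{eq:unit}, replace $\sum_ic_ig_i$ by the average of $\|\bm c\|_1\sgn(c_i)\hat g_i$ over the drawn indices. Induction gives $\E|\hat g(G)-g(G)|\le j\bar B\bm\tau_j(G)/\sqrt\kappa$.

For each output of $f^\circ$, draw $\kappa'$ independent terms from its convex combination, replace each $g$ by an independent $\hat g$, and average. Call the result $\hat f$. For a fixed graph and output, the bias is at most $l\Lambda\gamma/\sqrt\kappa\le\gamma/16$. By Hoeffding's inequality, the deviation from the mean exceeds $\gamma/16$ with probability at most $2\exp(-\kappa'/(512\Lambda^2))$.

Take a union bound over the outputs, the adjacency matrices, and a $\gamma/(16lN)$-net of feature matrices of size at most $(1+32\Lambda)^{nd}$. It succeeds with $\kappa'=\mathcal O(\Lambda^2(nd\ln(2\Lambda)+n^2+\ln K))$. The Lipschitz bound of Lemma~\ref{lem:rad} adds at most $\gamma/8$ off the net. The network has at most $K\kappa'l\kappa^{l-2}$ neurons.
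\end{proof}

\subsection{Proof of Lemma~\ref{lem:compile}}
\label{app:compile}
\begin{proof}
Consider one constraint. Let $\psi:[0,\Omega]\to[0,1]$ vanish on $\mathcal I$, equal one at the other integers, and be linear between consecutive integers. It is $1$-Lipschitz, and $\psi(x)=\psi(0)+\sum_{i=0}^{\Omega-1}a_i\phi(x-i)$ with $|a_i|\le2$. For $\bm\beta\in[0,1]^{n_0}$, define
\[
V(\bm\beta)=\psi(\langle\bm\omega,\bm\beta\rangle)+\sum_i\omega_i\bigl(\phi(\beta_i)-\phi(2\beta_i-1)\bigr).
\]
Let $\bm\beta^\circ$ be the coordinatewise rounding of $\bm\beta$. The last sum equals $\sum_i\omega_i|\beta_i-\beta_i^\circ|$. Hence $V(\bm\beta)\ge\psi(\langle\bm\omega,\bm\beta^\circ\rangle)$, with equality when $\bm\beta$ is Boolean. The right side is the indicator that $\bm\beta^\circ$ violates the constraint.

After aggregation, node $v$ receives $(\bm P_G\bm\lambda)_v\cdot(1,\bar{\bm\beta}_v)$, where $\bar{\bm\beta}_v$ is a convex combination of the displayed vectors. So $\bar{\bm\beta}_v$ lies in $[0,1]^{n_0}$ and agrees with $\rho$ outside the blanks. By homogeneity, one hidden layer and the readout compute
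\[
F(G)=\frac1n\sum_v(\bm P_G\bm\lambda)_v\Bigl(1-2\sum_\alpha\mu_\alpha V_\alpha(\bar{\bm\beta}_v)\Bigr).
\]
The inner sum is zero if $\rho$ is accepted, and at least one if $\rho$ is rejected. Each $V_\alpha$ uses $\mathcal O(\Omega_\alpha)$ neurons, each with $\mathcal O(\Omega_\alpha)$ incoming weights and path norm $\mathcal O(\Omega_\alpha\nu_\alpha)$. Their coefficients in $V_\alpha$ have $\ell_1$ norm $\mathcal O(\Omega_\alpha)$. This gives both cost bounds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pcp}}
\label{app:pcp}
\begin{proof}
\emph{1) Parameters.} Let $e=\lceil6/\eta\rceil$, and choose a prime $p\in[(\ln d)^e,2(\ln d)^e]$. Let $\F=\F_p$, and let $\K=\F(\theta)$ be its extension of degree $e$. Let $r$ be the largest integer with $p^{r+1}\le d$. Let $k$ be the largest integer with $p^{ek+C_0}\le s$, where $C_0$ depends only on $e$ and is fixed in step 6. Then $1\le r,k\le\ln d$ for large $d$. Put
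\[
a=\Bigl\lfloor\frac p{er}\Bigr\rfloor,\qquad
\U=\{0,\dots,a-1\}^r\subset\F^r,\qquad
q=p^{e-2},\qquad J=q^k,\qquad\Delta=kqp .
\]
For large $d$ we have $a\ge p^{1-2/e}$ and $2\Delta<|\K|-1$. Since $p=\polylog(d)$ and $s\ge d^\eta$,
\[
|\U|\ge(d/p^2)^{1-2/e}\ge d^{1-\eta},\qquad
J\ge(s/p^{e+C_0})^{1-2/e}\ge s^{1-\eta}.
\]

A \emph{symbol} is a block of $L=\lceil\log_2p\rceil$ bits, read as an integer modulo $p$. An affine equation over $\F$ in $t$ symbols is a constraint of height $tLp$. Any relation among three symbols is a constraint of height $8p^3$, since the weights can be distinct powers of two.

\emph{2) Encodings.} For $T\in\F^{\U}$, let $\tilde T$ be the unique polynomial of degree less than $a$ in each variable that agrees with $T$ on $\U$. It depends linearly on $T$ and has total degree less than $p/e$. Successive division gives polynomials $\Gamma_1,\dots,\Gamma_r$ over $\F$, also of degree less than $p/e$, with
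\begin{equation}
\label{eq:quot}
\tilde Z(v)-Z(u)=\sum_{j=1}^r\bigl(v^{(j)}-u^{(j)}\bigr)\Gamma_j(v),
\end{equation}
where superscripts denote coordinates. Put $Y_j=u^{(j)}\Gamma_j$.

The block $\mathsf q(u,b)$ lists the $r+1$ symbols of $(u,b)$. The block $\mathsf t(T)$ lists the values of $\tilde T$ on $\F^r$. The block $\mathsf p(Z,u)$ lists the values of all $\Gamma_j$ and $Y_j$ on $\F^r$. The total length is $L(r+1)+L(2r+1)p^r<p^{r+1}\le d$.

\emph{3) Evaluation over $\K$.} Every $v\in\K^r$ equals $\upsilon(\theta)$ for a unique $r$-tuple $\upsilon$ of polynomials over $\F$ of degree less than $e$. Given any function $\Gamma:\F^r\to\F$, interpolate $x\mapsto\Gamma(\upsilon(x))$ on $\F$ by a polynomial of degree less than $p$. Let $\Gamma^\sharp(v)$ be the value of this polynomial at $\theta$. The map $\Gamma\mapsto\Gamma^\sharp(v)$ is $\F$-linear and reads at most $p$ entries. If $\Gamma$ is given by a polynomial of degree less than $p/e$, then $\Gamma\circ\upsilon$ has degree less than $p$, and so $\Gamma^\sharp(v)=\Gamma(v)$.

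\emph{4) Tests.} Let $t_1,\dots,t_J$ enumerate a grid of side $q$ in $\K^k$. By interpolation, there is a polynomial map $\Phi:\K^k\to\K^r$ of degree at most $kq$ with $\Phi(t_i)=u_i$ for all $i$.

Read an arbitrary Boolean word as a pair $(u,b)$, a table $\Theta:\F^r\to\F$, and functions $\Gamma_j,Y_j:\F^r\to\F$. For $(t,t')\in\K^k\times\K^k$ and $v=\Phi(t)$, the \emph{test} $(t,t')$ requires the following.
\begin{enumerate}
\item[(a)] For every $j$, $Y_j=u^{(j)}\Gamma_j$ at the entries read by $(\cdot)^\sharp(v)$.
\item[(b)] $\Theta^\sharp(v)+\tilde T^*(v)-b=\sum_j\bigl(v^{(j)}\Gamma_j^\sharp(v)-Y_j^\sharp(v)\bigr)$.
\item[(c)] For every $j$, the function $x\mapsto\Gamma_j^\sharp(\Phi(t+xt'))$ on $\K$ is a polynomial of degree at most $\Delta$.
\end{enumerate}
By~\eqref{eq:quot} and step 3, the words in item 1 of the lemma pass every test.

\emph{5) Soundness.} Suppose that $u=u_i$ and $\Theta=\tilde T$, and that the fraction of failed tests is less than $1/(2|\K|)$. We show that $b=Z(u)$, whatever the functions $\Gamma_j$ and $Y_j$ are.

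Draw $\sigma,\sigma'\in\K^k$ independently and uniformly. For each $x\ne0$, both $(t_i+x\sigma,\sigma')$ and $(t_i+x\sigma',\sigma)$ are uniformly distributed tests. By a union bound, we can fix $\sigma,\sigma'$ so that all these tests pass. Put
\[
g_j(x,x')=\Gamma_j^\sharp\bigl(\Phi(t_i+x\sigma+x'\sigma')\bigr).
\]
By (c), $g_j$ has degree at most $\Delta$ in $x'$ for each $x\ne0$, and degree at most $\Delta$ in $x$ for each $x'\ne0$. Choose distinct nonzero $x_0',\dots,x_\Delta'$, and let $\vartheta_0,\dots,\vartheta_\Delta$ be the Lagrange coefficients for evaluation at zero. Then $\hat g_j(x)=\sum_\iota\vartheta_\iota g_j(x,x_\iota')$ is a polynomial of degree at most $\Delta$, and $g_j(x,0)=\hat g_j(x)$ for all $x\ne0$.

By (a) and (b), the polynomial
\[
\tilde Z\bigl(\Phi(t_i+x\sigma)\bigr)-b-\sum_j\bigl(\Phi^{(j)}(t_i+x\sigma)-u^{(j)}\bigr)\hat g_j(x)
\]
vanishes at every $x\ne0$. Its degree is at most $2\Delta<|\K|-1$, so it is the zero polynomial. Since $\Phi(t_i)=u$, its value at $x=0$ is $Z(u)-b$. Hence $b=Z(u)$.

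\emph{6) Sampling the tests.} Taken together, the tests read at most $W=L(r+1)+L(2r+1)p|\K|^k$ bits. Draw $16|\K|W$ tests independently and uniformly. Consider an assignment to these bits that fails at least a $1/(2|\K|)$ fraction of all tests. It fails at least $8W$ drawn tests in expectation. By the Chernoff bound, it fails fewer than $4W$ of them with probability at most $\exp(-W)$. There are at most $2^W$ assignments, so for some draw each such assignment fails at least $4W$ tests. Fix this draw.

Condition (a) consists of relations among three symbols. Conditions (b) and (c) are affine equations over $\K$ in the values $(\cdot)^\sharp$, and each is equivalent to $e$ affine equations over $\F$. So every test is a conjunction of $p^{\mathcal O(e)}$ constraints of height $p^{\mathcal O(e)}$, with exponents that do not depend on $k$.

The system lists the constraints of all drawn tests, with repetitions, each with mass $1/(4W)$. Steps 4 and 5 give items 1 and 2. Moreover, $\sum_\alpha\mu_\alpha\Omega_\alpha^2\le p^{\mathcal O(e)}\le(\ln d)^C$ and $\sum_\alpha\Omega_\alpha^2\le p^{ek+\mathcal O(e)}$. The last quantity is at most $p^{ek+C_0-1}\le s/\ln d$ when $C_0$ is large enough.
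\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}
\label{app:info}
\begin{proof}
Let $A(Z,\pi)$ be the average inside the expectation. For fixed $\pi$ and uniform $Z$, its summands are independent, lie in $[0,1]$, and have mean $1/2$. So under the product of the marginals, Hoeffding's lemma gives $\E\exp(\lambda(1/2-A))\le\exp(\lambda^2/(8|\U|))$. Under the joint law, the Donsker--Varadhan inequality then gives
\[
\lambda\,\E(1/2-A)\le I(Z;\pi)+\lambda^2/(8|\U|).
\]
Optimizing over $\lambda>0$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
\emph{1) The distributions.} Take the objects of Lemma~\ref{lem:pcp}. Turn a word into a feature vector by the substitution
\begin{equation}
\label{eq:enc}
1\mapsto\tfrac32\epsilon,\qquad0\mapsto-\tfrac32\epsilon,\qquad*\mapsto0 .
\end{equation}
Prepend a coordinate equal to one, and pad with zeros to length $d$. The graph of the word has $n$ nodes, all with this feature vector, and an arbitrary fixed edge set.

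The family $\mathfrak D$ is indexed by $(T^*,u_1,\dots,u_J)$. To draw a sample, choose $i\in[J]$, $T\in\F^{\U}$ and $y\in\{1,2\}$ independently and uniformly, and put $Z=T+T^*$. Output $y$ with the graph of
\[
\bigl(\mathsf q(u_i,Z(u_i)),\mathsf t(T),\mathsf p(Z,u_i)\bigr)\ \text{ if }y=1,
\qquad
\bigl(\mathsf q(u_i,Z(u_i)+1),\mathsf t(T),*\cdots*\bigr)\ \text{ if }y=2 .
\]

\emph{2) The teacher.} After an attack, the first coordinate of node $v$ is some $\lambda_v\in[1/2,3/2]$. Every non-blank coordinate $\zeta$ keeps its sign and satisfies $|\zeta|\ge\epsilon/2$. For a slope $\varsigma>0$, the difference of two neurons
\begin{equation}
\label{eq:clip}
\phi(\varsigma\zeta+\lambda_v/2)-\phi(\varsigma\zeta-\lambda_v/2)
\end{equation}
always lies in $[0,\lambda_v]$. It equals $\lambda_v$ if $\varsigma\zeta\ge\lambda_v/2$, and zero if $\varsigma\zeta\le-\lambda_v/2$. With $\varsigma=3/(2\epsilon)$, the first layer therefore displays the word on every attacked graph. Its neurons have path norm $\mathcal O(1/\epsilon)$, and at most $\sum_\alpha\Omega_\alpha$ positions are needed.

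Apply Lemma~\ref{lem:compile} to the system of Lemma~\ref{lem:pcp}. For every adjacency matrix, each row of $\bm P_G$ sums to at least $n^{-1/2}$, so $\bar\lambda\ge1/(2\sqrt n)$. Thus the three-layer network with outputs $(2\sqrt nF,0)$ has robust margin at least one, even if the edges are changed arbitrarily. It has $\mathcal O(s/\ln d)\le s$ nonzero weights and path norm $\mathcal O(\sqrt n(\ln d)^C/\epsilon)$. Increasing $C$ by one proves item 1.

\emph{3) The attack.} We only use attacks that keep the edges and treat all nodes alike. Let $f$ be any classifier, and let $\bm t$ be a real vector indexed by the table block. Consider the graphs with query block $\mathsf q(u,b)$ encoded by~\eqref{eq:enc}, table block $\bm t$, and proof block anywhere in the cube of radius $\epsilon$ around zero. Set $\pi_{f,\bm t}(u,b)=1$ if $f(G)_1>f(G)_2$ on at least one of them, and $\pi_{f,\bm t}(u,b)=0$ otherwise.

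Suppose that $\bm t$ is within $\epsilon$, in maximum norm, of the encoding $\bm t_T$ of $\mathsf t(T)$. If $\pi_{f,\bm t}(u,Z(u))=0$, then $f$ errs robustly on the sample with label $1$, because the attacker can shrink the proof entries to $\pm\epsilon$. If $\pi_{f,\bm t}(u,Z(u)+1)=1$, then $f$ errs robustly on the sample with label $2$. So, given the query $u$ and the table $T$, the robust error is at least
\begin{equation}
\label{eq:pointwise}
\tfrac12\bigl[1-\pi_{f,\bm t}(u,Z(u))+\pi_{f,\bm t}(u,Z(u)+1)\bigr].
\end{equation}

Now draw $(T^*,u_1,\dots,u_J)$ uniformly, then $S$, then $f\sim Q_S$, and finally a test index $i$ and a test table $T$. With probability at least $1-m/J$, the index $i$ was not used in $S$. On this event, $u_i$ is uniform and independent of $(f,T^*,T)$. Thus we may replace $u_i$ by an independent uniform query, at a cost of $m/J$ in the expected error. By Lemma~\ref{lem:info}, it remains to choose $\bm t$ as a function of $(f,T)$ so that $\pi_{f,\bm t}$ carries little information about $Z$.

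\emph{4) Bounded input rank.} Condition on $(f,T^*)$. Then $Z$ is uniform, because $T$ is. Let $\bm\Pi_0$ consist of the rows of $\bm\Pi$ indexed by the table block, and let $\mathcal K$ be the image under $\bm\Pi_0^T$ of the cube of radius one. This is a symmetric convex body in a space of dimension at most $h$. By the volume bound, $\frac32\epsilon\mathcal K$ is covered by at most $4^h$ translates of $\epsilon\mathcal K$.

Since $\bm\Pi_0^T\bm t_T\in\frac32\epsilon\mathcal K$, we can choose $\bm t$ within $\epsilon$ of $\bm t_T$ so that $\bm\Pi_0^T\bm t$ is the center of one of these translates. The function $\pi_{f,\bm t}$ depends on $\bm t$ only through $\bm\Pi_0^T\bm t$. So it takes at most $4^h$ values, and its mutual information with $Z$ is at most $h\ln4\le2h$.

\emph{5) Bounded information cost.} Take $\bm t=\bm t_T$ and condition on $T$. Then $Z$ is uniform, because $T^*$ is, and $\pi_{f,\bm t}$ is a function of $f$. By data processing, its mutual information with $Z$ is at most
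\[
I(T^*;f)\le I(S;f)\le\E D_{\mathrm{KL}}(Q_S\|P)\le h .
\]

In both cases, the average of $\err_{\D}$ over the family is at least $1/2-m/J-\sqrt{h/|\U|}$. This implies~\eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}
\label{app:cor}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\eta/2$. If $m\le s^{1-\eta}$ and $h\le d^{1-\eta}$, the worst-case error is at least $1/2-o(1)$. This proves the lower bound. Theorem~\ref{thm:upper}, with $l=3$, $K=2$, $\gamma=1$ and $\delta=1/8$, gives the second line of~\eqref{eq:summary}.

For the upper bound in the first line, delete the teacher's neurons of path norm zero and rescale the others to unit neurons. At most $s$ neurons remain. The hidden weights lie in $[-1,1]$, and the readout weights lie in $[-N,N]$. Round every weight toward zero to a multiple of $\theta$. The neurons are still unit neurons, and the incoming weights of each change by at most $s\theta$ in $\ell_1$ norm. By induction, a neuron of layer $j$ changes by at most $js\theta\bar B\bm\tau_j$, so each output changes by $\mathcal O(Ns\theta)$.

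If $\theta$ is a small multiple of $1/(Ns)$, the rounded network has zero robust error. It lies in a fixed class of $\exp(\mathcal O(s\ln d))$ networks. By a union bound, returning any member with zero robust training error succeeds with $\mathcal O(s\ln d)$ samples.

Without the attack, return any three-layer network with at most $s$ nonzero weights, path norm at most $N$, and margin at least one on $S$. By Lemma~\ref{lem:rad} and symmetrization applied to the ramp loss, its expected error is $\mathcal O(N\sqrt{(\ln d)/m})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}
\label{app:graph}
\begin{proof}
We use many independent secret tables, and let the teacher store a small part of each. All implied constants below are absolute. Symbols are as in Appendix~\ref{app:pcp}.

\emph{1) Tables and queries.} Let $k=36$, let $p$ be a large prime, and let $\F=\F_p$. Put
\[
a=\lfloor p/(4k)\rfloor,\qquad a'=\lfloor\sqrt p\rfloor,\qquad q=\lfloor\sqrt p/(4k)\rfloor,\qquad
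\mathcal V=\{0,\dots,a-1\}^k\times\{0,\dots,a'-1\}.
\]
Each $T\in\F^{\mathcal V}$ extends uniquely to a polynomial $\tilde T(t,x)$ of degree less than $a$ in each coordinate of $t$ and less than $a'$ in $x$. Let $\mathcal P$ be the space of polynomials in $t$ of degree less than $q$ in each coordinate. For $\Phi\in\mathcal P$, the polynomial $\tilde T(t,\Phi(t))$ has degree at most $ka+a'kq\le p/2$.

Let $r=\lceil C_1\log_2p\rceil$, where $C_1$ is fixed in step 4. For each $j\in\{0,1\}^r$, independently, draw a uniform table $T_j\in\F^{\mathcal V}$ and $q^k$ queries $u_{j,i}=(t_{j,i},x_{j,i})\in\mathcal V$. The $x_{j,i}$ are independent and uniform. The tuple $(t_{j,i})_i$ is uniform among the tuples whose evaluation functionals on $\mathcal P$ are linearly independent. Such tuples exist, since a grid of side $q$ is one. By this independence, some $\Phi_j\in\mathcal P$ satisfies $\Phi_j(t_{j,i})=x_{j,i}$ for all $i$.

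These choices index $\mathfrak D$. A sample picks $j$, $i$ and $y\in\{1,2\}$ uniformly. Its word $\rho$ consists of the indicator vector of $u=u_{j,i}$ in $\mathcal V$, a symbol $b$, and a proof. If $y=1$, then $b=T_j(u)$ and the proof lists $\tilde T_j$ on $\F^{k+1}$. If $y=2$, then $b=T_j(u)+1$ and the proof is blank. The length $n_0=p^{\mathcal O(1)}$ does not depend on $r$.

\emph{2) Graphs.} Every node has a feature $x_0=1$, the $r$ bits of $j$, and a one-hot encoding $(x_1,\dots,x_n)$ of its identity.

For $\A_2$, take the complete graph on $n=n_0$ nodes, so that $\bm P_G=\frac1n\bm 1\bm 1^T$. Node $v$ has one more feature $\zeta$, which encodes $\rho_v$ by~\eqref{eq:enc}. For each $v$, use the two neurons $\phi(\pm\zeta-(x_0-x_v)/4)$. An attack moves their arguments by at most $1.1\epsilon$. So both vanish at all nodes other than $v$. If $\rho_v\ne*$, their difference at $v$ has the sign of $2\rho_v-1$ and magnitude at least $0.4\epsilon=1/50$.

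For $\A_{\mathrm{top}}$, give each position of the word three \emph{reader} nodes. Give each reader two \emph{$0$-markers} and two \emph{$1$-markers}, so that $n=15n_0$. Start from the complete graph. For each non-blank position with bit $\beta$, delete the edges from each of its readers to that reader's two $\beta$-markers. After an attack, every node has at most three non-neighbors. So the nonzero entries of $n\bm P_{G'}$ lie in $[1,5/4]$, and the row sums of $\bm P_{G'}$ are $1+o(1)$.

The first layer copies the features. Fix a reader $v$. At any node, let $\zeta$ be $n$ times the aggregated weight of the $0$-markers of $v$ minus that of its $1$-markers. This is a linear function of the aggregated one-hot features, and $|\zeta|<3$. Thus the second-layer neurons $\phi(\pm\zeta-3(x_0-x_v))$ vanish at all nodes other than $v$. If the position holds a bit $\beta$, then after the attack $v$ is adjacent to more $(1-\beta)$-markers than $\beta$-markers of its own. So the difference of the two neurons at $v$ has the sign of $2\beta-1$ and magnitude at least $3/4$. We add these differences over the three readers of the position. Every node is equal or adjacent to at least one of the three.

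In both constructions, one more aggregation gives every node a signal for each position. For a non-blank position, it has the correct sign and magnitude at least $1/(50n)$. We also carry along $x_0$, which yields a value $\lambda_v\in[1/2,2]$. For each bit of $j$, we carry along its feature minus $x_0/2$, which has the correct sign and magnitude at least $1/4$. Now~\eqref{eq:clip}, with slopes $50n$ and $4$, displays $(j,\rho)$ by the third layer. The neurons for $\lambda_v$ and $j$ have path norm $\mathcal O(1)$, and those for $\rho$ have path norm $\mathcal O(n^2)$. We may take $B=\sqrt{r+3}$.

In both constructions, the attack set of a word meets the attack set of each of its completions. For $\A_2$, the two graphs meet at the values $\pm\epsilon$. For $\A_{\mathrm{top}}$, they meet where each reader of a filled position misses just one of the two edges.

\emph{3) The teacher.} The next layer computes the $2^r$ parity characters of $j$. Each is a piecewise linear function of a sum of bits, so it takes $\mathcal O(r)$ neurons and has path norm $\mathcal O(r^2)$. The layer after that computes, for each $t\in\F^k$, the bits of the two symbols $\Phi_j(t)$ and $\tilde T_j(t,\Phi_j(t))$. Each of these bits is a Boolean function of $j$. By Parseval's identity, its Fourier coefficients have $\ell_1$ norm at most $2^{r/2}$. So it is computed by one neuron with $\mathcal O(r2^r)$ weights and path norm $\mathcal O(r^22^{r/2})$. All nodes hold the same exact $j$, so aggregation only changes the factor $\lambda_v$. Both layers also copy the display of $\rho$.

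Apply Lemma~\ref{lem:compile} to the following constraints.
\begin{enumerate}
\item[(a)] Linear equations, each of mass one, stating that the proof lists $\tilde T'$ for some $T'\in\F^{\mathcal V}$.
\item[(b)] For each $u'\in\mathcal V$, with mass one: if the indicator bit of $u'$ is set, then the proof equals $b$ at $u'$.
\item[(c)] For each $(t,x)\in\F^{k+1}$, with mass $2p^{-k}$: if $\Phi_j(t)=x$, then the proof equals $\tilde T_j(t,\Phi_j(t))$ at $(t,x)$.
\end{enumerate}
Words with label $1$ are accepted. Suppose that a completion of a word with label $2$ satisfies (a) and (b). Then $T'(u)\ne T_j(u)$, so the polynomial $(\tilde T'-\tilde T_j)(t,\Phi_j(t))$ is nonzero at $t_{j,i}$. By the Schwartz--Zippel lemma, it is nonzero at no fewer than $p^k/2$ points. The violated constraints in (c) therefore have mass at least one, and the word is rejected. Since $\bar\lambda\ge1/2$, the outputs $(2F,0)$ have robust margin at least one. The network has at most seven layers.

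\emph{4) Its cost.} The constraints in (c) relate three symbols and have total mass $2p$. They contribute $\mathcal O(p^7(r^22^{r/2}+n^2))$ to the path norm. Those in (a) and (b) involve only $\rho$, and contribute $p^{\mathcal O(1)}$ with an exponent independent of $C_1$. The number of nonzero weights is $\mathcal O(r^22^rp^k\ln p)+p^{\mathcal O(1)}$, again with an exponent independent of $C_1$. So for a large constant $C_1$ and all large $p$, we obtain an $(s,N)$-teacher with
\[
\mathcal C=(B+\epsilon)^2N^2=2^rp^{16},\qquad s=\lceil2^rp^{k+1/4}\rceil,\qquad n,d\le s .
\]

\emph{5) The lower bound.} Put $\U=\{0,1\}^r\times\mathcal V$, $Z(j,u)=T_j(u)$ and $J=2^rq^k$. Set $\pi_f((j,u),b)=1$ if $f(G')_1>f(G')_2$ for some attack $G'$ on the graph with data $(j,u,b)$ and a blank proof, and set it to zero otherwise. By the meeting property in step 2, the bound~\eqref{eq:pointwise} holds for $\pi_f$.

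With probability at least $1-m/J$, the test pair $(j,i)$ was not used in $S$. On this event, condition on all indices, all tables, all other queries, and $f$. Up to scaling, exactly one nonzero member of $\mathcal P$ vanishes at the other points $t_{j,i'}$. The point $t_{j,i}$ is uniform outside its zero set. By the Schwartz--Zippel lemma, that set has density at most $kq/a$ in $\{0,\dots,a-1\}^k$. Hence we may replace $(j,u_{j,i})$ by an independent uniform element of $\U$, at a total cost of $m/J+kq/a$.

If the information cost is at most $h$, then $I(Z;\pi_f)\le h$ as before, and Lemma~\ref{lem:info} gives
\[
\max_{\D\in\mathfrak D}\err_{\D}\ge\frac12-\frac mJ-\frac{kq}a-\sqrt{\frac h{2|\U|}} .
\]
Here $J=\Theta(p^2\mathcal C)$, $|\U|=\Theta(p^{1/4}s)$ and $kq/a=\mathcal O(p^{-1/2})$. Both $\mathcal C$ and $s$ are bounded by fixed powers of $p$. So for a small absolute $c>0$, we have $\mathcal C^{1+c}=o(J)$ and $s^{1+c}=o(|\U|)$. This proves item 2.
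\end{proof}

\end{document}
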